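# NONNEGATIVE MATRIX FACTORIZATION USING ADMM: A SHORT CONVERGENCE PROOF FOR ρ ≥ 2 AND A COUNTEREXAMPLE FOR 1 < ρ < 2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hajinezhad, Chang, Wang, Shi and Hong stated a convergence theorem for the alternating direction method of multipliers (ADMM) in nonnegative matrix factorization (NMF). It says that the primal gap tends to zero and that every limit point is a KKT point. The penalty is assumed to satisfy $\rho>1$ for complete data and $\rho>4$ for data with missing values. We give a short proof of both conclusions for all $\rho\ge2$, in both settings. It rests on one inequality, obtained by adding two optimality conditions. The remaining case of the published theorem is false. For every $\rho\in(1,2)$ we construct a complete nonnegative data matrix and a starting point from which the algorithm cycles through non-KKT points.

***Index Terms***— Nonnegative Matrix Factorization, ADMM, Convergence Analysis, Counterexample.

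## 1. INTRODUCTION

Given $M\in\mathbb R^{N\times Q}$, the NMF problem [1] asks for $X\in\mathbb R^{N\times K}$ and $Y\in\mathbb R^{K\times Q}$ that solve

$$\min\ \tfrac12\|XY-M\|^2\quad\text{s.t. } X\ge0,\ Y\ge0. \tag{1.1}$$

All matrix norms and inner products are Frobenius. If only the entries in a set $\Omega$ are observed, the problem becomes [2]

$$\min\ \tfrac12\|\mathcal P_\Omega(XY-M)\|^2\quad\text{s.t. } X\ge0,\ Y\ge0, \tag{1.2}$$

where $\mathcal P_\Omega$ sets the other entries to zero.

Boyd *et al.* [3] proposed an ADMM for (1.1), and Hajinezhad *et al.* [4] extended it to (1.2). Theorem 3.1 of [4] asserts a vanishing primal gap and KKT limit points, for $\rho>1$ and $\rho>4$ respectively. Its proof adapts the scheme of [5]. It bounds the dual step by the primal steps, expands the augmented Lagrangian block by block, and separately bounds it from below. The verification of the KKT conditions is omitted.

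Gao, Goldfarb and Curtis [6] later treated general multiaffine constraints with a sufficiently large penalty. They assume that the objective is coercive on the feasible set, which fails here under the rescaling $(tX,Y/t)$, and they refer to [4] for the algorithm of [3]. Related bilinear models are studied in [7], whose proofs we have not compared with ours. Tight parameter ranges for linearly constrained problems are given in [8].

This paper determines for which $\rho>1$ the theorem of [4] holds. **It cannot be proved as published, because its claim for complete data is false when $1<\rho<2$** (Section 4). Section 3 proves every other case, and also lowers the threshold for missing data from $4$ to $2$. The proof works with the multipliers alone. It needs no Taylor expansion and no separate lower bound, and the KKT conditions follow by a direct passage to the limit. As in [4], we do not claim that limit points exist.

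Several ideas are borrowed. The potential in the proof of our Theorem 3.1 is $2\rho$ times the augmented Lagrangian used in [4], rewritten as a sum of two squares. Reading one block's optimality from the following iteration goes back to the analysis of two-block Gauss–Seidel methods [9]. Prescribing a cycle and then fitting a problem to it is the approach of [10], and a rotating orbit for a different nonconvex ADMM appears in [11].

## 2. THE ALGORITHM

The method uses a copy $Z$ of the product $XY$, a completion $W$ of the data, and a multiplier $\Lambda$ for the constraint $Z=XY$. We keep the algorithm numbering of [4].

> **Algorithm 2. ADMM for Problem (1.2)**
>
> **Initialize:** $X^0,Z^0,\Lambda^0$. **Repeat** for $r=0,1,\dots$:
>
> $$(Y,W)^{r+1}\in\underset{Y\ge0,\ \mathcal P_\Omega(W-M)=0}{\arg\min}\ \tfrac12\|Z^r-W\|^2+\tfrac\rho2\|Z^r-X^rY+\Lambda^r/\rho\|^2, \tag{2.3a}$$
>
> $$(X,Z)^{r+1}\in\underset{X\ge0,\ Z}{\arg\min}\ \tfrac12\|Z-W^{r+1}\|^2+\tfrac\rho2\|Z-XY^{r+1}+\Lambda^r/\rho\|^2, \tag{2.3b}$$
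>
> $$\Lambda^{r+1}=\Lambda^r+\rho(Z^{r+1}-X^{r+1}Y^{r+1}). \tag{2.3c}$$

**Algorithm 1**, for problem (1.1), is the case in which $\Omega$ contains every entry, so that $W^{r+1}=M$. When a subproblem has several minimizers, any of them may be chosen.

Define

$$G^r=-\Lambda^r,\qquad R^r=G^r+\rho(X^rY^{r+1}-Z^r).$$

The subproblems are convex, so their first-order conditions are necessary and sufficient. The condition for $W$ is $W^{r+1}=Z^r-\mathcal P_\Omega(Z^r-M)$. With $W$ eliminated, iteration $r$ is equivalent to $X^{r+1},Y^{r+1}\ge0$ together with the following conditions for $Y$, $X$, $Z$ and $\Lambda$, in that order:

$$(X^r)^TR^r\ge0,\qquad \langle R^r,X^rY^{r+1}\rangle=0, \tag{2.4a}$$

$$G^{r+1}(Y^{r+1})^T\ge0,\qquad\langle G^{r+1},X^{r+1}Y^{r+1}\rangle=0, \tag{2.4b}$$

$$G^{r+1}=Z^{r+1}-Z^r+\mathcal P_\Omega(Z^r-M), \tag{2.4c}$$

$$G^{r+1}-G^r=\rho(X^{r+1}Y^{r+1}-Z^{r+1}). \tag{2.4d}$$

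A pair $X^*,Y^*\ge0$ is a KKT point of (1.2) exactly when $G^*=\mathcal P_\Omega(X^*Y^*-M)$ satisfies

$$(X^*)^TG^*\ge0,\qquad G^*(Y^*)^T\ge0,\qquad\langle G^*,X^*Y^*\rangle=0. \tag{2.5}$$

The last equation expresses complementary slackness for both factors at once.

## 3. CONVERGENCE ANALYSIS

The two algorithms are treated together, in two steps:

1. Add the optimality conditions for $Y$ and $X$ to get an inequality between multipliers.
2. Telescope this inequality and pass to the limit in (2.4).

For $r\ge1$ put $F^r=2G^r-G^{r-1}$. We omit the superscript $r$ and write $+$ for $r+1$.

**Lemma 3.1** *For $\rho>0$ and $r\ge1$, we have $Z^+-Z=G^+-\mathcal P_\Omega G$ and*

$$\|G^+\|^2+2\rho\langle G^+,G^+-\mathcal P_\Omega G\rangle+\|F-R\|^2+\|R-G^+\|^2\le\|F\|^2. \tag{3.6}$$

**Proof.** At the previous iteration, (2.4c) and (2.4d) give $\mathcal P_\Omega G=\mathcal P_\Omega(Z-M)$ and $F=G+\rho(XY-Z)$. The first claim is now (2.4c). Since $X,Y\ge0$, conditions (2.4a) and (2.4b) give

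$$\begin{aligned}
0&\le\rho\langle R,\ XY-XY^+\rangle=\langle R,\ F-R\rangle,\\
0&\le\rho\langle G^+,\ XY^+-X^+Y^+\rangle=\langle G^+,\ R-G^+-\rho(Z^+-Z)\rangle.
\end{aligned}$$

Twice the sum of these two inequalities is (3.6). **Q.E.D.**

**Theorem 3.1** *Run Algorithm 1 with $\rho>2$, or Algorithm 2 with $\rho>4$, from any starting point. Then $X^rY^r-Z^r\to0$, and every limit point of $(X^r,Y^r)$ is a KKT point of (1.1) or (1.2), respectively.*

**Proof.** Set

$$\Phi=\|F\|^2+(\rho-1)\|G\|^2,\qquad d=\|G^+-\mathcal P_\Omega G\|^2+\|G-\mathcal P_\Omega G\|^2.$$

Then $\|G^+-G\|^2\le\kappa d$, with $\kappa=1$ for Algorithm 1 and $\kappa=2$ for Algorithm 2. By the identities

$$\begin{aligned}
2\langle G^+,G^+-\mathcal P_\Omega G\rangle&=\|G^+\|^2-\|G\|^2+d,\\
\|F^+\|^2&=2\|G^+\|^2-\|G\|^2+2\|G^+-G\|^2,
\end{aligned}$$

inequality (3.6) implies

$$\Phi^++(\rho-2\kappa)\,d+\|R-G^+\|^2\le\Phi .$$

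Since $\Phi\ge0$ and $\rho>2\kappa$, both $d$ and $R-G^+$ tend to zero. Hence

$$Z^{r+1}-Z^r\to0,\qquad G^{r+1}-G^r\to0,\qquad R^r-G^{r+1}\to0. \tag{3.7}$$

By (2.4d), $X^rY^r-Z^r\to0$.

Suppose that $(X^r,Y^r)\to(X^*,Y^*)$ along a subsequence. Along it $Z^r\to X^*Y^*$, so by (2.4c) and (3.7) the matrices $G^{r+1}$, $G^r$ and $R^r$ all tend to $G^*$. By (2.4a) and (2.4b),

$$(X^r)^TR^r\ge0,\qquad G^r(Y^r)^T\ge0,\qquad\langle G^r,X^rY^r\rangle=0.$$

The limit of these relations is (2.5). **Q.E.D.**

This proof discarded the term $\|F-R\|^2$ in (3.6). Keeping it gives the endpoint $\rho=2$, and improves on [4] for Algorithm 2.

**Proposition 3.1** *For both algorithms, the conclusions of Theorem 3.1 hold whenever $\rho\ge2$.*

**Proof.** It suffices to prove (3.7). In (3.6), substitute

$$\|F-R\|^2+\|R-G^+\|^2=\tfrac12\|F-G^+\|^2+\tfrac12\|2R-F-G^+\|^2.$$

Let $g_-,g,g_+$ be the values of one entry of $G^{r-1},G^r,G^{r+1}$. Apart from the term containing $R$, this entry's contribution to the left side minus the right side of (3.6) expands to

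$$\begin{aligned}
&h^+-h+(\rho-2)(g_+-g)^2+\tfrac12(g_+-2g+g_-)^2&&\text{on }\Omega,\\
&h^+-h+2(\rho-1)g_+^2+\tfrac12(g_++g_-)^2&&\text{off }\Omega.
\end{aligned}$$

Here $h=(2g-g_-)^2+(\rho-1)g^2$ on $\Omega$, and $h=(g-g_-)^2+2g^2$ off $\Omega$.

Sum over entries and iterations. Since $h\ge0$, we find that $2R-F-G^+\to0$ and that the entries of $G^r$ off $\Omega$ tend to zero. Each entry $g_r$ on $\Omega$ is bounded, and its second differences tend to zero. Thus $g_{r+j}-g_r=j(g_{r+1}-g_r)+o(1)$ for each fixed $j$, and

$$\limsup_r|g_{r+1}-g_r|\le \tfrac2j\sup_r|g_r|.$$

Letting $j\to\infty$ gives $G^+-G\to0$, and hence $F-G^+\to0$. Together with $Z^+-Z=G^+-\mathcal P_\Omega G$, these limits give (3.7). **Q.E.D.**

## 4. A COUNTEREXAMPLE FOR 1 < ρ < 2

The threshold $\rho>1$ in [4] comes from equation (3.13) of that paper. Writing $\Delta$ for an increment, the quadratic remainder in the joint $(X,Z)$-step is

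$$\tfrac12\|\Delta Z\|^2+\tfrac\rho2\|\Delta Z-\Delta X\,Y^{r+1}\|^2.$$

That equation drops the cross term. The next theorem shows that the resulting claim cannot be repaired, even for nonnegative data.

**Theorem 4.1** *Let $1<\rho<2$ and $K=4$. There are a matrix $M\ge0$ and a starting point with $X^0\ge0$ for which Algorithm 1 behaves as follows. Every subproblem has a unique solution, and the iterates are periodic. For every $r\ge1$, $X^rY^r\ne Z^r$ and $(X^r,Y^r)$ is not a KKT point of (1.1).*

Both conclusions of the published theorem therefore fail. We first prescribe the orbit, then find multipliers for the sign constraints, and finally solve for $M$. Below, $\mathbf 1$ and $J$ denote all-ones vectors and matrices, and $e_1,\dots,e_4$ is the standard basis of $\mathbb R^4$.

### 4.1. The orbit

Choose an even $n$ such that $\theta=2\pi/n$ satisfies $2\cos\theta>\rho$. This is where $\rho<2$ is used. Time indices are taken modulo $n$.

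Let $w_r$ be the unit vector at angle $r\theta$ in the plane $\mathbf 1^\perp\subset\mathbb R^3$, and put $p_r=w_r+(w_r-w_{r-1})/\rho$. With $\eta=1-\cos\theta$,

$$\langle p_r,w_r\rangle=1+\frac\eta\rho,\qquad
\langle p_r,p_r-w_r\rangle=\frac{\eta(\rho+2)}{\rho^2},\qquad
\langle p_r,w_{r+1}-w_r\rangle=\frac{\eta(2\cos\theta-\rho)}\rho .$$

All three numbers are positive and independent of $r$. We can therefore choose $\gamma\in(0,1)$, slightly above $\langle p_r,w_r\rangle/\|p_r\|^2$, such that

$$0<\delta:=\rho\langle p_r,\gamma p_r-w_r\rangle<\langle p_r,w_{r+1}-w_r\rangle. \tag{4.8}$$

Take $u,v>0$ with $2(u^2+v^2)=1$ and $4uv=\gamma$. Let $\lambda_r=(u,v,-u,-v)^T$ for even $r$, and $\lambda_r=(v,u,-v,-u)^T$ for odd $r$. These are unit vectors orthogonal to $\mathbf 1$, and $\langle\lambda_r,\lambda_{r+1}\rangle=\gamma$.

Let $\mathcal A$ be the set of all maps $\mathbb Z_n\to\{1,2,3,4\}$. Let $E_r\in\mathbb R^{\mathcal A\times4}$ be the matrix whose row $\varphi$ is $e_{\varphi(r)}^T$. For $\varepsilon\ge0$ define

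$$X^r=\begin{bmatrix}3J+p_r\lambda_r^T\\ \varepsilon E_r\end{bmatrix},\qquad
Y^r=\begin{bmatrix}3J+\lambda_rw_0^T&\ \varepsilon E_r^T\end{bmatrix}.$$

Both are nonnegative, since $\|p_r\|<3$. The recursion

$$Z^{r+1}-Z^r=\rho(X^{r+1}Y^{r+1}-Z^{r+1}) \tag{4.9}$$

has the unique periodic solution $Z^r=\sum_{j\ge0}\rho(1+\rho)^{-j-1}X^{r-j}Y^{r-j}$. Put

$$B^r=Z^r+\rho(X^rY^{r+1}-Z^r),\qquad C_{sr}=(X^s)^T(Z^r-B^s)(Y^r)^T\in\mathbb R^{4\times4}.$$

With $a=(12,12,12,\varepsilon,\dots,\varepsilon)^T$ and $c=108+4^{n-1}\varepsilon^2$, we have

$$X^r\mathbf 1=(Y^r)^T\mathbf 1=a,\qquad (X^r)^Ta=Y^ra=c\mathbf 1. \tag{4.10}$$

Hence $Sa=S^Ta=ca$ for every product $S=X^sY^r$. The same holds for $S=Z^r$ and $S=B^r$, which are affine combinations of such products. In particular, every $C_{sr}$ has zero row and column sums.

At $\varepsilon=0$, the matrices $X^sY^r$ and $Z^r$ vanish outside their leading $3\times3$ blocks. These blocks are $36J+\langle\lambda_s,\lambda_r\rangle p_sw_0^T$ and $36J+w_rw_0^T$, respectively. It follows that

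$$C_{rr}=-\delta\lambda_r\lambda_r^T,\qquad
C_{r,r+1}=\big(\langle p_r,w_{r+1}-w_r\rangle-\delta\big)\lambda_r\lambda_{r+1}^T,$$

and that $\langle X^rY^r-Z^r,X^rY^r\rangle=\langle p_r-w_r,p_r\rangle$. By (4.8) and continuity, we can fix $\varepsilon>0$ such that, for all $r$,

$$\operatorname{diag}C_{rr}<0,\qquad\operatorname{diag}C_{r,r+1}>0,\qquad\langle X^rY^r-Z^r,X^rY^r\rangle>0. \tag{4.11}$$

### 4.2. The multipliers

**Lemma 4.1** *There are matrices $U_r\ge0$ and $V_s\ge0$, with $U_r\mathbf 1$ independent of $r$ and $\mathbf 1^TV_s$ independent of $s$, such that for all $r,s$,*

$$\langle U_r,X^r\rangle=\langle V_s,Y^{s+1}\rangle=0,\qquad (X^s)^TU_r-V_s(Y^r)^T=C_{sr}.$$

**Proof.** Call $\mu\in\mathbb R^{\mathcal A\times\mathcal A}$ *admissible* if

- $\mu(\varphi,\psi)\le0$ whenever $\varphi(i)=\psi(i)$ for some $i$, and
- $\mu(\varphi,\psi)\ge0$ whenever $\varphi(i)=\psi(i+1)$ for some $i$.

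It suffices to find an admissible $\mu$ with $E_s^T\mu E_r=C_{sr}$ for all $s,r$. Indeed, split $\mu=\mu_+-\mu_-$ into its positive and negative parts, and take

$$U_r=\varepsilon^{-1}\begin{bmatrix}0\\ \mu_+E_r\end{bmatrix},\qquad V_s=\varepsilon^{-1}\begin{bmatrix}0&E_s^T\mu_-\end{bmatrix}.$$

Admissibility gives the two orthogonality relations, and $E_r\mathbf 1=\mathbf 1$ gives the constant sums. Sums of admissible matrices are admissible, so we can build $\mu$ one block $(s,r)$ at a time.

View $(\varphi,\psi)$ as a coloring of a $2n$-cycle, whose vertices receive the colors $\psi(0),\varphi(0),\psi(1),\varphi(1),\dots$ in order. Fix $s,r$ and colors $k\ne k'$, $l\ne l'$. Color all vertices other than those of $\varphi(s)$ and $\psi(r)$ properly, so that the neighbors of the first avoid $k,k'$ and the neighbors of the second avoid $l,l'$. No vertex is adjacent to both. Greedy coloring therefore succeeds, since it meets at most three forbidden colors at each vertex.

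Complete the coloring with $(\varphi(s),\psi(r))=(k,l),(k,l'),(k',l),(k',l')$. Let $\nu\in\mathbb R^{\mathcal A\times\mathcal A}$ take the values $+1,-1,-1,+1$ on these four colorings, and zero elsewhere. Then

$$E_s^T\nu E_r=(e_k-e_{k'})(e_l-e_{l'})^T, \tag{4.12}$$

while all other blocks $E_{s'}^T\nu E_{r'}$ cancel to zero.

*Case $r\notin\{s,s+1\}$.* All four colorings are proper, so every multiple of $\nu$ is admissible. The matrices (4.12) span the matrices with zero row and column sums, so we obtain $C_{sr}$.

*Case $r\in\{s,s+1\}$.* First take $l=k$, with $k,k',l'$ distinct. Then (4.12) has diagonal $e_k$. Only the completion $(k,k)$ is improper, and only on the edge between $\varphi(s)$ and $\psi(r)$. So $-\nu$ is admissible if $r=s$, and $\nu$ is admissible if $r=s+1$. By (4.11), these are the signs needed to match the diagonal of $C_{sr}$.

What remains of $C_{sr}$ has zero diagonal and zero row and column sums. It is thus a circulation on the complete bipartite graph $K_{4,4}$ minus a perfect matching, which is the graph of the cube. Such circulations are spanned by the faces of the cube, that is, by the matrices (4.12) with $k,k',l,l'$ distinct. For these, all four colorings are proper, so every multiple of $\nu$ is admissible. **Q.E.D.**

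### 4.3. The data matrix

**Proof of Theorem 4.1.** We first find a real matrix $M$ such that

$$M(Y^r)^T=Z^r(Y^r)^T-U_r,\qquad (X^s)^TM=(X^s)^TB^s-V_s\qquad\text{for all }r,s. \tag{4.13}$$

A linear relation $\sum_r(Y^r)^T\xi_r=0$, with $\xi_r\in\mathbb R^4$, forces $\sum_r\xi_r(\psi(r))=0$ for every $\psi\in\mathcal A$. Hence $\xi_r=\tau_r\mathbf 1$ with $\sum_r\tau_r=0$. The right sides of the first family in (4.13) satisfy every such relation, because $(Z^r(Y^r)^T-U_r)\mathbf 1=ca-U_r\mathbf 1$ does not depend on $r$. So the first family has a solution $M_1$. In the same way, the second has a solution $M_2$.

Lemma 4.1 gives $(X^s)^T(M_2-M_1)(Y^r)^T=0$ for all $s,r$. Let $\Pi$ be the orthogonal projector onto the span of the columns of all the $X^s$. Then $M=M_1+\Pi(M_2-M_1)$ solves both families.

Set $G^r=Z^r-M$, so that $R^r=B^r-M$. By (4.13), $(X^r)^TR^r=V_r$ and $G^r(Y^r)^T=U_r$, so Lemma 4.1 gives (2.4a) and (2.4b). Condition (2.4c) holds by the definition of $G^r$, and (2.4d) is (4.9). The periodic sequence is therefore a run of Algorithm 1.

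To make the data nonnegative, take $t>0$ and put

$$\tilde X^r=\begin{bmatrix}X^r\\ t\mathbf 1^T\end{bmatrix},\qquad
\tilde Y^r=\begin{bmatrix}Y^r&t\mathbf 1\end{bmatrix},\qquad
\tilde M=\begin{bmatrix}M+t^2aa^T/c&0\\0&4t^2+c\end{bmatrix}.$$

Since $a>0$, we have $\tilde M\ge0$ for large $t$. By (4.10), each of $S=X^sY^r$, $Z^r$, $B^r$ acquires the same constant border:

$$\tilde S=\begin{bmatrix}S&ta\\ ta^T&4t^2\end{bmatrix},\qquad
\tilde S-\tilde M=\begin{bmatrix}S-M&0\\0&0\end{bmatrix}-\frac{bb^T}{c},\qquad
b=\begin{bmatrix}ta\\-c\end{bmatrix}.$$

Also by (4.10), $(\tilde X^r)^Tb=\tilde Y^rb=0$. Hence (2.4) holds for the bordered sequence, with $\tilde G^r=\tilde Z^r-\tilde M$. Both factors have rank $4$ because $E_r$ does. Every subproblem is therefore strictly convex, and its solution is unique.

Finally, (2.4b) and (4.11) give

$$\langle\tilde X^r\tilde Y^r-\tilde M,\ \tilde X^r\tilde Y^r\rangle
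=\langle\tilde X^r\tilde Y^r-\tilde Z^r,\ \tilde X^r\tilde Y^r\rangle
=\langle X^rY^r-Z^r,\ X^rY^r\rangle>0 .$$

So every iterate has a nonzero primal gap and violates (2.5). **Q.E.D.**

## 5. REFERENCES

[1] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," in *Advances in Neural Information Processing Systems 13*, pp. 556–562, 2001.

[2] Y. Xu, W. Yin, Z. Wen, and Y. Zhang, "An alternating direction algorithm for matrix completion with nonnegative factors," arXiv:1103.1168, 2011.

[3] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Foundations and Trends in Machine Learning*, vol. 3, no. 1, pp. 1–122, 2011.

[4] D. Hajinezhad, T.-H. Chang, X. Wang, Q. Shi, and M. Hong, "Nonnegative matrix factorization using ADMM: Algorithm and convergence analysis," in *Proc. IEEE ICASSP*, 2016.

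[5] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," arXiv:1410.1390, 2014.

[6] W. Gao, D. Goldfarb, and F. E. Curtis, "ADMM for multiaffine constrained optimization," arXiv:1802.09592, 2018.

[7] D. Hajinezhad and Q. Shi, "Alternating direction method of multipliers for a class of nonconvex bilinear optimization: Convergence analysis and applications," *Journal of Global Optimization*, vol. 70, 2018.

[8] A. Themelis and P. Patrinos, "Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," arXiv:1709.05747, 2017.

[9] L. Grippo and M. Sciandrone, "On the convergence of the block nonlinear Gauss–Seidel method under convex constraints," *Operations Research Letters*, vol. 26, pp. 127–136, 2000.

[10] B. Goujaud, A. Dieuleveut, and A. Taylor, "Counter-examples in first-order optimization: A constructive approach," arXiv:2303.10503, 2023.

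[11] H. Lin, J. Yang, S. Chen, and S. Ma, "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172, 2026.
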